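# Linear Models under Data Combination with Overlapping Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model whose outcome and regressors are recorded in two datasets that share some units but cannot be linked. With independent samples, D'Haultfœuille, Gaillac and Maurel showed that the identified set of the slope is a convex set containing the origin. We show that any known positive fraction of shared units reduces this set to a point when the outcome and the regressors have Pareto tails with a common index $c>2$. No instrument, linking variable or restriction on the error beyond mean independence is needed. Under a regularity condition, we characterize all marginal distributions that guarantee point identification, and we give conditions under which the earlier bounds remain sharp. A closed-form estimator attains the optimal rate, $(\log n)^{-1/c}$. When errors grow more slowly than the regressors, the rate becomes polynomial and a vanishing fraction of shared units suffices. We determine this rate and the minimal overlap up to logarithmic factors.

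## 1 Introduction

This paper studies a linear model whose outcome and regressors come from two datasets with some units in common. The researcher has no identifier and does not know which units are shared. This happens when a survey is combined with an anonymized register, or when two extracts are drawn from the same population.

The model is
$$E(Y|X)=\alpha_0+X'\beta_0,\qquad X\in\mathbb R^p. \tag{1}$$
D'Haultfœuille, Gaillac and Maurel (2022, DGM hereafter) characterized the set $\mathcal B$ of slopes compatible with the marginal distributions of $X$ and $Y$. It always contains the origin. Equating the data with their marginals, as is usual in this literature, is exact for independent samples. With shared units, the sampling errors of the two empirical distributions are correlated, in a way that depends on $\beta_0$. We ask whether this correlation, of which only one realization is observed, has identifying power.

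The answer depends on the tails. If $(X,Y)$ is Gaussian, or Student with more than two degrees of freedom, $\mathcal B$ is the ellipsoid $\{\beta:\beta'V(X)\beta\le V(Y)\}$. With partially overlapping samples, we show that no interior point of the ellipsoid can be ruled out in the nondegenerate Gaussian case. In the Student case, every point except $\beta_0$ is ruled out. In both cases, the researcher assumes only (1).

Our first result is that $\beta_0$ is point identified as soon as $Y$ has a Pareto tail no fatter than that of any linear index of $X$. This condition involves only the marginals. We then obtain a necessary and sufficient condition on the marginals, expressed through the superquantiles of $Y$. When the dependence between $X$ and $Y$ is square integrable, we also obtain the radial function of the identified set. The latter rests on a version of Strassen's theorem for couplings with a square-integrable density.

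We next turn to estimation. A closed-form estimator, which correlates the fluctuations of the two datasets across scales of the tail, converges at the rate $(\log n)^{-1/c}$. This slow rate cannot be improved under (1) alone. Much more is possible when large regressors come with comparatively small errors. For instance, with two samples of size $n$ and errors of constant scale, consistent estimation becomes possible at about $n^{2c/(2c+1)}$ shared units. With a fixed fraction of shared units, the rate is $n^{-3/(2c+2)}$ up to logarithms. One heavy-tailed regressor then suffices to recover the coefficients of bounded regressors too, such as a binary treatment.

### Related literatures

Our starting point is DGM, which belongs to a literature on bounds under data combination that includes Cross and Manski (2002) and Pacini (2019); see Ridder and Moffitt (2007) for a survey. The idea that tails matter here is due to DGM. Their Proposition 5 places $\beta_0$ on the boundary of $\mathcal B$ if the unobserved error has thinner tails than $X'\beta_0$. This gives point identification when $p=1$ and the sign is known. Our result uses overlap instead of a condition on the error, and recovers the whole vector. Like theirs, it is a form of identification at infinity (Chamberlain, 1986).

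Santavirta and Stuhler (2024) show that name-based estimators of intergenerational mobility depend on the overlap between samples. Our first estimator exploits the same correlation between sampling errors. Scales of the tail play the role of names, so that no common variable is needed.

Technically, we are closest to work on broken samples (DeGroot and Goel, 1980). Bai and Hsing (2005) and Jiao, Wu and Xu (2025) determined when a known joint law can be distinguished from independence, through a $\chi^2$ condition. Our Proposition 1 is a version of their criterion for two arbitrary laws. Hang et al. (2026) prove a related contiguity result for binary variables. These papers do not consider conditional moment restrictions.

Finally, in shuffled regression with a Gaussian design of fixed dimension, Gong, Wu and Xu (2026) show that dependence can be consistently detected only if the noise vanishes. With independent samples, a spherical design leaves the direction of $\beta_0$ unidentified even when the error distribution is known (Balabdaoui, Slawski and Steffani, 2025). Our results cover spherical heavy-tailed designs with unknown, non-vanishing noise.

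### Organization of the paper

Section 2 presents the identification results and Section 3 studies estimation. Section 4 concludes. All proofs are in the Appendix.

## 2 Identification

We let $P$ be the law of $(X,Y)$, and $\mu$ and $\nu$ its marginals. We write $X_0=X-E(X)$ and $Y_0=Y-E(Y)$. The unit sphere of $\mathbb R^p$ is $\mathcal S$ and TV is the total variation distance. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a function.

### 2.1 The identified set with overlapping samples

We maintain the model of DGM and change only the sampling scheme.

**Assumption 1.** $X$ and $Y$ have finite second moments, $V(Y)>0$, $V(X)$ is nonsingular and (1) holds.

**Assumption 2.** Units are i.i.d. with law $P$. The numbers of units in both datasets, in the first only and in the second only are independent Poisson variables, independent of the units, with known means $m$, $n_X-m$ and $n_Y-m$. We observe the unordered list $(X_i)$ from the first dataset and the unordered list $(Y_j)$ from the second.

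Limits are taken as $n=\max(n_X,n_Y)\to\infty$, and $P^{(n)}$ denotes the law of the two lists. We use two conditions on the overlap.

**Assumption 3.** (Non-vanishing overlap) $\liminf m/n>0$.

**Assumption 4.** (Partial overlap) $\limsup m/\min(n_X,n_Y)<1$.

Assumption 4 is needed only for impossibility results. Our positive results also cover nested or identical sets of units.

Let $\mathcal M$ be the set of laws $Q$ satisfying Assumption 1, $\beta(Q)$ the slope under $Q$, and $\mathcal M(\mu,\nu)$ the subset with marginals $(\mu,\nu)$. Theorem 1 of DGM states that $\mathcal B=\{\beta(Q):Q\in\mathcal M(\mu,\nu)\}$ is convex and compact, and that
$$\mathcal B=\{\lambda q:\ q\in\mathcal S,\ 0\le\lambda\le S(q)\},\qquad S(q)=\inf_{u\in(0,1)}\frac{\int_u^1F_{Y_0}^{-1}(v)\,dv}{\int_u^1F^{-1}_{X_0'q}(v)\,dv}.$$
With overlap, the identified set consists of the slopes that no consistent test can rule out:
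$$\mathcal B^o=\big\{\beta(Q):\ Q\in\mathcal M,\ \mathrm{TV}(P^{(n)},Q^{(n)})\not\to1\big\}.$$
When both samples grow, the law of large numbers gives $\mathcal B^o\subset\mathcal B$, with equality if $m=0$. The following proposition reduces the study of $\mathcal B^o$ to a question about couplings.

**Proposition 1.** *Suppose that Assumption 2 holds and that $P$ and $Q$ both have marginals $(\mu,\nu)$.*

1. *If $Q-P$ has no density in $L^2(\mu\otimes\nu)$ and Assumption 3 holds, then $\mathrm{TV}(P^{(n)},Q^{(n)})\to1$.*
2. *If $Q-P$ has a density $h\in L^2(\mu\otimes\nu)$ and $m<\min(n_X,n_Y)$, then*
$$\mathrm{TV}(P^{(n)},Q^{(n)})\le \frac{r\|h\|}{2},\qquad r=\frac{m}{\sqrt{(n_X-m)(n_Y-m)}}. \tag{2}$$
*Under Assumption 4, $P^{(n)}$ and $Q^{(n)}$ are moreover mutually contiguous.*

In the contiguous case, any set estimator that covers $\beta(Q)$ with probability approaching one under $Q$ also does so under $P$.

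### 2.2 Point identification

Theorem 1 is our main identification result.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $P(|Y|>t)=O(t^{-c})$ for some $c>2$. Then*
$$\mathcal B^o\subset\{\beta\in\mathcal B:\ E|X'(\beta-\beta_0)|^c<\infty\}.$$
*In particular, if $E|X'q|^c=\infty$ for all $q\in\mathcal S$, then $\mathcal B^o=\{\beta_0\}$.*

We sketch the argument. Changing the slope by $d$ moves the conditional mean of $Y$ by $X_0'd$. Large values of $Y$ are rare, so moving a conditional mean by $s$ changes the conditional density by at least a multiple of $|s|^c$ in squared $L^2(\nu)$ norm. Proposition 1 requires this cost to be integrable.

If only a subvector $X_1$ satisfies the last condition of the theorem, and the other regressors have a finite moment of order $c$, the coefficients of $X_1$ are still point identified.

### 2.3 A general characterization

We now consider general tails, under a regularity condition.

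**Assumption 5.** $F_Y$ is continuous. There is $C_0$ such that, for $W=\pm Y$ and all $t$ with $P(W>t)>0$,
$$E[(W-t)^2\,|\,W>t]\le C_0\,(E[W-t\,|\,W>t])^2.$$

This holds for Pareto and Student laws with finite variance. It holds with $C_0=2$ for log-concave densities, whose excesses have an increasing hazard rate.

Let $(y_-,y_+)$ be the interior of the convex hull of the support of $Y_0$. We define a function $\omega$ as follows.

- For $s\in(0,y_+)$, choose $t$ with $E(Y_0|Y_0>t)=s$ and set $\omega(s)=1/P(Y_0>t)$.
- For $s\in(y_-,0)$, choose $t$ with $E(Y_0|Y_0<t)=s$ and set $\omega(s)=1/P(Y_0<t)$.
- Set $\omega(0)=1$, and $\omega=\infty$ outside $(y_-,y_+)$.

Thus $1/\omega(s)$ is the size of the tail whose superquantile is $s$. The function $\omega$ increases continuously from $1$ to $\infty$ on each side of $0$. Let $\omega_*(s)=\min(\omega(s),\omega(-s))$ and
$$\begin{aligned}
\mathcal V&=\{d\in\mathbb R^p:\ E[\omega_*(\lambda X_0'd)]<\infty\text{ for some }\lambda>0\},\\
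S^o(q)&=\min\big(S(q),\ \sup\{\lambda\ge0:\ E[\omega(\lambda X_0'q)]<\infty\}\big).
\end{aligned}$$
Because $\omega_*$ is increasing in $|s|$, $\mathcal V$ is a linear subspace. It collects the directions in which $X$ is light-tailed relative to $Y$.

**Theorem 2.** *Suppose that Assumptions 1–5 hold. Then:*

1. *$\mathcal B^o\subset\mathcal B\cap(\beta_0+\mathcal V)$.*
2. *$\mathcal B^o$ is a singleton for every $P\in\mathcal M(\mu,\nu)$ if and only if $\mathcal V\cap\mathrm{span}(\mathcal B)=\{0\}$.*
3. *If $P$ has a density in $L^2(\mu\otimes\nu)$, then $\mathcal B^o$ is convex, contains $0$, and*
$$\{\lambda q:q\in\mathcal S,\ 0\le\lambda<S^o(q)\}\subset\mathcal B^o\subset\{\lambda q:q\in\mathcal S,\ 0\le\lambda\le S^o(q)\}.$$

The main step in Point 3 is to turn the martingale coupling given by Strassen's (1965) theorem, which may be singular, into one with a square-integrable density. We first discretize it. Where the resulting error in the conditional mean is small, we correct it with a little extra mass. Elsewhere, we replace the conditional law by a tail of $\nu$. Integrability of $\omega(X_0'\beta)$ ensures that this replacement barely affects the marginal of $Y$.

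For light tails, the second term in $S^o$ does not bind, and the bounds of DGM remain sharp.

**Corollary 1.** *Suppose that Assumptions 1–4 hold, $Y$ has a log-concave density and $P$ has a density in $L^2(\mu\otimes\nu)$. Then the closure of $\mathcal B^o$ is $\mathcal B$.*

Corollary 1 applies to nondegenerate Gaussian vectors, and Theorem 1 to Student vectors with $c>2$ degrees of freedom. This gives the contrast described in the introduction.

### 2.4 Common regressors

Suppose that $E(Y|X,X_c)=f(X_c)+X'\beta_0$, where $X_c$ has finite support and appears in both datasets, and that Assumption 1 holds in each cell of $X_c$. The cells are independent experiments of the form in Assumption 2. Finite products preserve contiguity, so under Assumptions 3 and 4 the identified set is the intersection of the sets $\mathcal B^o$ across cells. Hence $\beta_0$ and $f$ are point identified as soon as the tail conditions of Theorem 1 hold in one cell.

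## 3 Estimation

The tests behind Proposition 1 depend on the two laws being compared. We now construct estimators that require no knowledge of $\mu$, $\nu$ or the error distribution.

### 3.1 No restriction on the errors

We impose a second-order condition in the spirit of Hall (1982), on the marginals only. It holds for Student vectors. We write $E[Z;G]$ for $E[Z\mathbb 1_G]$.

**Assumption 6.** For some $c>2$ and $\delta\in(0,1]$, as $t\to\infty$,
$$\begin{aligned}
P(\|X\|>t)&=t^{-c}(\gamma+O(t^{-\delta})), & E\big[X/\|X\|;\,\|X\|>t\big]&=t^{-c}(v+O(t^{-\delta})),\\
P(\pm Y>t)&=t^{-c}(\gamma_\pm+O(t^{-\delta})), & E\big[XX'/\|X\|;\,\|X\|>t\big]&=t^{1-c}(\Sigma+O(t^{-\delta})),
\end{aligned}$$
where $\gamma>0$, $\gamma_\pm\ge0$, $v\in\mathbb R^p$ and $\Sigma$ is nonsingular.

The estimator uses four statistics, each computed from a single dataset:
$$\begin{aligned}
N(t)&=\sum_i\mathbb 1\{\|X_i\|>t\}, & A(t)&=\sum_i\frac{X_i}{\|X_i\|}\mathbb 1\{t<\|X_i\|\le2t\},\\
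B(t)&=\sum_jY_j\mathbb 1\{|Y_j|>t\}, & M(t)&=\sum_i\frac{X_iX_i'}{\|X_i\|}\mathbb 1\{t<\|X_i\|\le2t\}.
\end{aligned}$$
Let $\tau=n^\kappa$, with $0<\kappa\le1/(c+2\delta)$, and $\hat c=\log_2[N(\tau)/N(2\tau)]$. Far in the tail, we isolate the sampling errors by subtracting the Pareto extrapolation from level $\tau$:
$$\hat A(t)=A(t)-(\tau/t)^{\hat c}A(\tau),\qquad \hat B(t)=B(t)-(\tau/t)^{\hat c-1}B(\tau).$$
Let $\mathcal T$ be the set of powers of two $t$ such that $1\le nt^{-\hat c}\le\tau^\delta$, and let $\varepsilon=2^{-\lceil\log_2(\log n)/\hat c\rceil}$. We set
$$\hat\beta=\frac{n_X}{m}\,M(\tau)^{-1}\,\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(t/\tau)^{\hat c-1}\hat A(t)\hat B(\varepsilon t), \tag{3}$$
and $\hat\beta=0$ when this is undefined. Tuning requires only an upper bound on $c$ and a lower bound on $\delta$.

**Theorem 3.** *Suppose that Assumptions 1–3 and 6 hold. Then:*

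1. *$\|\hat\beta-\beta_0\|=O_P((\log n)^{-1/c})$, uniformly over $P\in\mathcal M(\mu,\nu)$.*
2. *Suppose also that Assumption 4 holds, $F_Y$ is continuous, $\gamma_+\gamma_->0$ and $\mathcal B\ne\{0\}$. There is $\kappa_0>0$ such that any estimator $\check\beta$, even one that uses $(\mu,\nu)$, satisfies*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal M(\mu,\nu)}P^{(n)}\big(\|\check\beta-\beta(P)\|\ge\kappa_0(\log n)^{-1/c}\big)\ge1/4.$$

The overlap $m$ enters (3) only as a scale factor. When $\beta_0\neq0$, its direction can therefore be estimated even if $m$ is unknown.

### 3.2 Errors that grow more slowly than the regressors

We now restrict the errors, in the spirit of the tail condition of DGM, and drop Assumption 3. Write $X=(X_1',X_2')'$, where $X_1\in\mathbb R^{p_1}$, $p_1\ge1$, and $X_2$ may be empty. For $\theta=(\alpha,\beta_1,\beta_2)$, let $x(\theta)=\alpha+x_1'\beta_1+x_2'\beta_2$. The true value is $\theta_0=(\alpha_0,\beta_{01},\beta_{02})$ and $U=Y-X(\theta_0)$.

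**Assumption 7.** For known constants $c>2$, $a\in[0,1)$ and $C_1\ge1$:

1. $\|X_2\|\le C_1$ and the eigenvalues of $V(X_2)$ are at least $1/C_1$.
2. Given $X_2$, $X_1$ has a density $g$ with $1/C_1\le(1+\|x_1\|)^{c+p_1}g\le C_1$ and $\|\nabla_{x_1}g\|\le C_1(1+\|x_1\|)^{-c-p_1-1}$.
3. $E\big[\exp\big(|U|/(C_1(1+\|X_1\|)^a)\big)\,\big|\,X\big]\le2$.
4. $\theta_0\in\Theta=\{\theta:\|\theta\|\le C_1,\ \|\beta_1\|\ge1/C_1\}$.

Two quantities govern the problem:
$$t_*=\Big(\frac{n_Xn_Y}{m}\Big)^{1/(c+1-a)},\qquad K=mt_*^{-c}=\frac{m^2}{n_Xn_Y}\,t_*^{1-a}. \tag{4}$$
Above the level $t_*$, near coincidences between $Y_j$ and $X_i(\theta_0)$ come mainly from shared units rather than from chance. The number of shared units above that level is of order $K$.

The estimator has two steps. The first maximizes the number of coincidences, as in consensus methods (Fischler and Bolles, 1981). The second solves least-squares equations in which chance coincidences nearly cancel. Let
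$$\ell=(\log n)^2,\qquad t=\ell t_*,\qquad\sigma=t^a,\qquad w=\sigma\ell^2,$$
$$J_\theta(x)=\Big(1-2\Big\|\frac{x_1}t-\frac{\beta_1}{\|\beta_1\|}\Big\|\Big)_+,\qquad z(x)=(1,x_1'/t,x_2')',\qquad \chi(u)=u\,\mathbb 1\{|u|\le w\}.$$
Let $\Theta_n\subset\Theta$ be an $n^{-3}$-net whose size is polynomial in $n$.

1. Let $\tilde\theta$ maximize $\Phi(\theta)=\sum_{i,j}J_\theta(X_i)\mathbb 1\{|Y_j-X_i(\theta)|\le3\sigma\ell\}$ over $\Theta_n$.
2. Let $\hat\theta$ minimize the norm of $\Psi(\theta)=\sum_{i,j}J_\theta(X_i)z(X_i)\chi(Y_j-X_i(\theta))$ over those $\theta\in\Theta_n$ with $t\|\beta_1-\tilde\beta_1\|\le\sigma\ell^{3/2}$.

We call $\rho_n$ a *lower rate* if there is $\kappa_0>0$ such that, for large $n$, every estimator errs by at least $\kappa_0\min(1,\rho_n)$ with probability at least $1/4$ under some law satisfying Assumptions 1 and 7.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 7 hold.*

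1. *If $K/(\log n)^{2c+2}\to\infty$, then, uniformly over these laws,*
$$t_*\|\hat\beta_1-\beta_{01}\|+\|\hat\beta_2-\beta_{02}\|=O_P\big(t_*^aK^{-1/2}(\log n)^{c+7}\big).$$
2. *Suppose that Assumption 4 holds and $C_1$ is large enough.*
   - *If $K\to0$, no estimator of $\beta_{01}$ is consistent under all these laws.*
   - *If $p_1\ge2$, then $t_*^{a-1}K^{-1/2}$ is a lower rate for $\beta_{01}$.*
   - *If $X_2$ is nonempty and $a\ne1/3$, then $t_*^aK^{-1/2}$ is a lower rate for $\beta_{02}$.*

Thus, up to logarithms, the two datasets are worth $K$ linked observations with $\|X_1\|$ of order $t_*$. When $n_X=n_Y=n$, the threshold for consistency is
$$m\approx n^{2c/(2c+1-a)},$$
a vanishing fraction of the sample. A logarithmic factor above the threshold, $\beta_{01}$ is already estimated at a polynomial rate. With non-vanishing overlap, that rate is $n^{-3(1-a)/(2(c+1-a))}$, and $\beta_{02}$ is also consistently estimated if $a<1/3$. For $c=3$ and $a=0$, the threshold is $n^{6/7}$ and the two rates are $n^{-3/8}$ and $n^{-1/8}$.

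## 4 Conclusion

Two unlinked datasets that share units can reveal more than their marginal distributions. In the linear model, this additional information leaves the bounds of DGM unchanged for log-concave outcomes with square-integrable dependence, and yields point identification under common Pareto tails.

The gains rely on linearity far in the tail, and our estimators do not apply to top-coded data. Without restrictions on the errors, convergence is necessarily very slow. We have not constructed confidence regions. Nor have we determined $\mathcal B^o$ exactly when the dependence is not square integrable and the condition in Point 2 of Theorem 2 fails.

## Appendix: Proofs

### A.1 Notation and tools

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, and "w.h.p." for "with probability approaching one". We use three standard facts about a Poisson process $\eta$ with finite intensity $\Lambda$. The first is Theorem 4.1 in Last and Penrose (2017). The other two follow from the Laplace functional of $\eta$.

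- *Mecke's formula:* $E\sum_{u\in\eta}f(u,\eta)=\int Ef(u,\eta+\delta_u)\,d\Lambda(u)$.
- *Cumulants:* the joint cumulant of $\sum_\eta f_1,\dots,\sum_\eta f_k$ is $\int f_1\cdots f_k\,d\Lambda$.
- *Bernstein's inequality:* if $\int|f|^jd\Lambda\le j!\,vb^{j-2}/2$ for all $j\ge2$, then $|\sum_\eta f-\int fd\Lambda|\le\sqrt{2vx}+bx$ with probability at least $1-2e^{-x}$. For $N\ge2$ such functions, the expected maximal deviation is $\lesssim\sqrt{v\log N}+b\log N$.

We also use Le Cam's two-point bound. If two laws of the data are at TV distance at most $1/2$, any estimator errs by at least half the distance between their parameters with probability at least $1/4$ under one of them.

**Lemma 1.** *Let $\phi_1,\dots,\phi_L$ be bounded and orthogonal in $L^2(\mu)$, with $\|\phi_k\|\le1$. Let $\psi_1,\dots,\psi_L\in L^2(\nu)$, $f(x,y)=\sum_k\phi_k(x)\psi_k(y)$ and*
$$T=\sum_k\Big(\sum_i\phi_k(X_i)-n_X\!\int\!\phi_k\,d\mu\Big)\Big(\sum_j\psi_k(Y_j)-n_Y\!\int\!\psi_k\,d\nu\Big).$$
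*Then $E(T)=m\int f\,dP$ and $V(T)\le2n_Xn_Y\sum_k\|\psi_k\|^2+m\int f^2dP$.*

**Proof.** The units form a Poisson process, and only shared units contribute to cumulants involving both lists. This gives the mean. Let $c_{kl}=E[\phi_k(X)\psi_l(Y)]$. For bounded $\psi_k$, expanding fourth moments into cumulants gives
$$V(T)=m\int f^2dP+n_Xn_Y\sum_k\|\phi_k\|^2\|\psi_k\|^2+m^2\sum_{k,l}c_{kl}c_{lk}.$$
The last sum is at most $\sum_{k,l}c_{kl}^2$, which is at most $\sum_l\|\psi_l\|^2$ by Bessel's inequality. Also, $m^2\le n_Xn_Y$. The general case follows by truncation and Fatou's lemma. ∎

### A.2 Proposition 1

**Point 1.** Consider the functional $f\mapsto\int f\,d(Q-P)$ on finite linear combinations of indicators of rectangles. If it were bounded for the $L^2(\mu\otimes\nu)$ norm, Riesz's theorem would give $h\in L^2$ such that $Q-P$ and $h\,d(\mu\otimes\nu)$ agree on rectangles, hence everywhere.

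So for every $M$ there is such an $f$ with $\|f\|\le1$ and $\int f\,d(Q-P)\ge M$. By Gram–Schmidt, outside a $\mu$-null set of $x$, $f=\sum_k\phi_k\psi_k$ with bounded orthonormal $\phi_k$ and $\sum_k\|\psi_k\|^2\le1$.

By Lemma 1, $T/\sqrt{n_Xn_Y}$ has variance at most $2+o(1)$ under both laws, and its two means differ by at least $Mm/n$. Chebyshev's inequality gives $\liminf\mathrm{TV}\ge1-O(M^{-2})$. Let $M\to\infty$.

**Point 2.** Let $P_s=P+s(Q-P)$ for $s\in[0,1]$. Let $F$ be the indicator of an event for the data $D$, and $\pi(s)=E_s[F(D)]$. Denote by $D\oplus(x,y)$ the data with $x$ added to the first list and $y$ to the second. Only the law of the shared units depends on $s$. Conditioning on their number and differentiating term by term,
$$\pi'(s)=m\iint E_s[F(D\oplus(x,y))]\,h(x,y)\,d\mu(x)\,d\nu(y).$$
Adding one shared unit has the same effect on the data as adding one unshared unit to each list. Mecke's formula, applied to the two processes of unshared units, therefore gives
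$$\pi'(s)=r\,E_s[F(D)H_n],\qquad H_n=\frac{\sum_{i,j\text{ unshared}}h(X_i,Y_j)}{\sqrt{(n_X-m)(n_Y-m)}}. \tag{5}$$
The law of $H_n$ does not depend on $s$. Since $h$ integrates to zero in each variable, $E(H_n)=0$ and $E(H_n^2)=\|h\|^2$. Thus $|\pi'|\le r\|h\|/2$, which proves (2).

For contiguity, take a singular value decomposition $h=\sum_k\lambda_k\phi_k\psi_k$. Its factors have mean zero. Apply the central limit theorem to finitely many terms and the second-moment identity to the remainder. This shows that $H_n$ converges in law to $H=\sum_k\lambda_k\xi_k\zeta_k$, with $\xi_k,\zeta_k$ independent standard normal variables. For small $\kappa_1>0$,
$$Ee^{\pm\kappa_1H}=\prod_k(1-\kappa_1^2\lambda_k^2)^{-1/2}<\infty.$$
Since $H_n$ is bounded in $L^2$, $E(|H_n|-M)_+\to E(|H|-M)_+\lesssim e^{-\kappa_1M}$ for every $M>0$.

Under Assumption 4, $r\le\bar r$ for some constant $\bar r$. By (5), $|\pi'|\le\bar r[M\pi+E(|H_n|-M)_+]$. Consider a sequence of events with $\pi(s)\to0$. If $|s'-s|\le\kappa_1/(2\bar r)$, Gronwall's inequality gives
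$$\limsup_n\pi(s')\lesssim e^{\kappa_1M/2}e^{-\kappa_1M}$$
for all $M$, so $\pi(s')\to0$. Finitely many such steps lead from $0$ to $1$, or from $1$ to $0$. ∎

### A.3 Theorem 1

Let $\beta\in\mathcal B^o$ and $d=\beta-\beta_0$. By Proposition 1, $\beta=\beta(Q)$ for some $Q\in\mathcal M(\mu,\nu)$ such that $Q-P$ has a density $h\in L^2$. For $\mu$-almost every $x$, $h_x=h(x,\cdot)$ is the $\nu$-density of the difference between the two conditional laws. Hence
$$\int h_x\,d\nu=0,\qquad\int|h_x|\,d\nu\le2,\qquad\int y\,h_x(y)\,d\nu(y)=(x-E(X))'d. \tag{6}$$
Let $s=|(x-E(X))'d|$ and suppose $s>0$. We have $E[Y^2;|Y|>u]\lesssim u^{2-c}$ for all $u>0$. Splitting the last integral at $|y|=s/4$ gives
$$s\le s/2+\|h_x\|\,\big(E[Y^2;|Y|>s/4]\big)^{1/2},$$
so $s^c\lesssim\|h_x\|^2$. Integrating over $x$, $E|X_0'd|^c\lesssim\|h\|^2<\infty$. ∎

### A.4 Theorem 2

In this subsection and the next, we translate the variables so that $E(X)=0$ and $E(Y)=0$. For $s\in(y_-,y_+)$, let $k_s$ be $\omega(s)$ times the indicator of the tail that defines $\omega(s)$, with $k_0=1$. Then $k_s$ is a probability density with respect to $\nu$, it has mean $s$, and
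$$0\le k_s\le\omega(s),\qquad\|k_s\|^2=\omega(s).$$

**Lemma 2.** *If $k$ is a probability density with respect to $\nu$ with mean $s$, then $\omega(s)\le C_0\|k\|^2$.*

**Proof.** Since $\nu$ has no atoms, $s\in(y_-,y_+)$. The case $s=0$ is immediate because $C_0\ge1$. For $s>0$, let $t<s$ be the threshold defining $\omega(s)$. By Cauchy–Schwarz and Assumption 5,
$$s-t\le\int(y-t)_+k\,d\nu\le\|k\|\,\big(C_0/\omega(s)\big)^{1/2}(s-t).$$
The case $s<0$ is symmetric. ∎

**Lemma 3.** *Let $(\Gamma_x)$ be a kernel of finite measures with a common total mass, such that $\bar\Gamma=\int\Gamma_x\,d\mu(x)\le C\nu$. Then*
$$Q(dx,dy)=\mu(dx)\big[\nu+(\Gamma_x-\bar\Gamma)/C\big](dy)$$
*is a probability with marginals $(\mu,\nu)$. If $\int y\,d\Gamma_x=x'b$, then $Q\in\mathcal M(\mu,\nu)$ and $\beta(Q)=b/C$.*

**Proof.** The bracket is nonnegative, has mass one and averages to $\nu$. In the second case, $\nu$ and $\bar\Gamma$ both have first moment zero. ∎

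**Point 1.** Let $d$ and $h$ be as in (6). The positive and negative parts $h_x^\pm$ have the same integral $\iota\le1$. Thus $h_x^\pm+1-\iota$ are probability densities, whose means $s_\pm$ satisfy $s_+-s_-=x'd$. One of $|s_\pm|$ is at least $|x'd|/2$. By Lemma 2,
$$\omega_*(x'd/2)\le\omega(s_+)+\omega(s_-)\le C_0(2\|h_x\|^2+4).$$
Integrating over $x$ shows that $d\in\mathcal V$.

**Point 2.** Sufficiency follows from Point 1. Conversely, suppose $\mathcal V\cap\mathrm{span}(\mathcal B)\ne\{0\}$. Since $\mathcal B$ is convex and contains $0$, there are distinct $b_1,b_2\in\mathcal B$ such that $s(x)=x'(b_1-b_2)$ satisfies $E[\omega_*(s(X))]<\infty$.

Let $\Pi_x^j$ be the conditional law of $Y$ under an element of $\mathcal M(\mu,\nu)$ with slope $b_j$. Define
$$(\Gamma^1_x,\Gamma^2_x)=\begin{cases}(\Pi^2_x+k_{s(x)}\nu,\ \ \Pi^2_x+\nu)&\text{if }\omega(s(x))\le\omega(-s(x)),\\ (\Pi^1_x+\nu,\ \ \Pi^1_x+k_{-s(x)}\nu)&\text{otherwise.}\end{cases}$$
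Each $\Gamma_x^j$ has mass two and first moment $x'b_j$. Moreover, $\bar\Gamma^j\le C\nu$ with $C=3+E[\omega_*(s(X))]$. Lemma 3 gives laws $Q^j\in\mathcal M(\mu,\nu)$ with slopes $b_j/C$.

The measure $\Gamma_x^1-\Gamma_x^2$ has a $\nu$-density with squared norm at most $\omega_*(s(x))$, and $\bar\Gamma^1-\bar\Gamma^2$ has a bounded density. So $Q^1-Q^2$ has a density in $L^2$. By Proposition 1, the identified set at $Q^1$ contains both slopes.

**Point 3.** By Proposition 1, $\mathcal B^o$ is the set of slopes of laws in $\mathcal M(\mu,\nu)$ with a density in $L^2$. It is therefore convex and contains $0$. Applying Lemma 2 to the conditional densities shows that any such slope $\beta$ satisfies $E[\omega(X'\beta)]<\infty$. This proves the second inclusion.

For the first, let $b\in\mathcal B$ satisfy $E[\omega(X'b)]<\infty$. By convexity, it suffices to show that $b/C\in\mathcal B^o$ for values of $C$ arbitrarily close to one. Let $\Pi_x$ be the conditional law of $Y$ under an element of $\mathcal M(\mu,\nu)$ with slope $b$, and fix $\eta>0$.

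*Step 1: discretization.* Partition $\mathbb R$ into finitely many intervals $I_j$ with $\nu(I_j)>0$, such that $Y$ is within $\eta^2$ in $L^1$ of its conditional expectation given the partition. Set
$$\tilde k_x=\sum_j\frac{\Pi_x(I_j)}{\nu(I_j)}\mathbb 1_{I_j},\qquad e(x)=x'b-\int y\,\tilde k_x\,d\nu.$$
The densities $\tilde k_x$ are uniformly bounded, $\int\tilde k_x\,d\mu(x)=1$, and $E|e(X)|\le\eta^2$.

*Step 2: correction.* Fix $s_0>0$ with $\pm s_0\in(y_-,y_+)$, and let $G=\{x:|e(x)|\le\eta s_0\}$. By Markov's inequality, $\mu(G^c)\le\eta/s_0$. Define
$$\Gamma_x=(\tilde k_x+\eta k_{e(x)/\eta})\nu\ \text{ for }x\in G,\qquad\Gamma_x=(k_{x'b}+\eta)\nu\ \text{ for }x\notin G.$$
Each $\Gamma_x$ has mass $1+\eta$ and first moment $x'b$. Furthermore, $\bar\Gamma\le C_\eta\nu$, with
$$C_\eta=1+\eta\max(\omega(s_0),\omega(-s_0))+E[\omega(X'b);X\notin G].$$
The law given by Lemma 3 has slope $b/C_\eta$. Its density is in $L^2$ because $E\|k_{X'b}\|^2=E[\omega(X'b)]<\infty$. The same integrability implies $C_\eta\to1$ as $\eta\to0$. ∎

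### A.5 Corollary 1

For $s\in(0,y_+)$ and any $t$, we have $s-t=\int(y-t)k_s\,d\nu\le\omega(s)E(Y-t)_+$, with equality at the threshold defining $\omega(s)$. Hence
$$\omega(s)=\sup_{u>0}\frac{u}{E(Y-s+u)_+}. \tag{7}$$
This also holds at $s=0$. Integration preserves log-concavity, so $t\mapsto E(Y-t)_+$ is log-concave. By (7), $\log\omega$ is convex on $[0,y_+)$, and it vanishes at $0$. Arguing likewise for $s<0$, we get $\omega(\lambda s)\le\omega(s)^\lambda$ for $\lambda\in(0,1)$.

Let $b\in\mathcal B$ and $Z=X'b$. Jensen's inequality gives $E(Z-t)_+\le E(Y-t)_+$. By Markov's inequality and (7), $P(Z\ge s)\le1/\omega(s)$ for $s\in(0,y_+)$, and symmetrically on the left. Thus $P(\omega(Z)\ge u)\le2/u$ for $u>1$, and
$$E[\omega(\lambda Z)]\le E[\omega(Z)^\lambda]<\infty\quad\text{for all }\lambda\in(0,1).$$
So $S^o=S$, and Point 3 of Theorem 2 applies. ∎

### A.6 Theorem 3

#### 1. Upper bound

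*Step 1: preliminary estimates.* Since $n\tau^{-c}\ge\tau^{2\delta}$, Assumption 6 and Chebyshev's inequality give
$$\hat c=c+O_P(\tau^{-\delta}),\qquad\frac{M(\tau)}{n_X\tau^{1-c}}=\Sigma_1+O_P(\tau^{-\delta}),\qquad\Sigma_1=(1-2^{1-c})\Sigma. \tag{8}$$
Likewise, $A(\tau)/(n_X\tau^{-c})$ and $B(\tau)/(n_Y\tau^{1-c})$ are within $O_P(\tau^{-\delta})$ of their limits. For $B$, this uses $E[Y^2;|Y|>u]\lesssim u^{2-c}$.

Write $\bar A=A-E(A)$ and $\bar B=B-E(B)$. It follows that, uniformly over $\tau\le u\le n$,
$$\hat A(u)-\bar A(u)=nu^{-c}O_P(\tau^{-\delta}\log n),\qquad\hat B(u)-\bar B(u)=nu^{1-c}O_P(\tau^{-\delta}\log n). \tag{9}$$

The pair $(\mathcal T,\varepsilon)$ is determined by three integers. By (8), w.h.p. each is within one of the value obtained with $c$ in place of $\hat c$. It suffices to treat each of these 27 deterministic choices. For each of them, $L=|\mathcal T|$ is of order $\log n$, $\varepsilon$ is of order $L^{-1/c}$, and $1\lesssim nt^{-c}\lesssim\tau^\delta$ on $\mathcal T$. In particular $t\gtrsim\tau^{1+\delta/c}$, so $\varepsilon t\ge\tau$ eventually.

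*Step 2: exact centering.* Let
$$W=\frac1{mL}\sum_{t\in\mathcal T}t^{c-1}\bar A(t)\bar B(\varepsilon t),\qquad a_t(x)=\frac{x}{\|x\|}\mathbb 1\{t<\|x\|\le2t\}.$$
Truncation changes $Y$ by at most $\varepsilon t$. Hence, by (1),
$$E[a_t(X)Y;|Y|>\varepsilon t]=E[a_t(X)(\alpha_0+X'\beta_0)]+O(\varepsilon t^{1-c})=t^{1-c}\big(\Sigma_1\beta_0+O(\varepsilon)\big).$$
Therefore $E(W)=\Sigma_1\beta_0+O(\varepsilon)$.

Apply Lemma 1 with $\phi_t$ a fixed small multiple of one coordinate of $t^{c/2}a_t$, and $\psi_t(y)=t^{c/2-1}y\mathbb 1\{|y|>\varepsilon t\}$. The $\phi_t$ have disjoint supports and satisfy $\phi_t^2\lesssim t^c\lesssim n$. Also, $\|\psi_t\|^2\lesssim\varepsilon^{2-c}$. Both terms in the variance bound are thus $\lesssim n^2L\varepsilon^{2-c}$. Since $m\gtrsim n$,
$$W=\Sigma_1\beta_0+O_P\big(\varepsilon+\varepsilon^{1-c/2}L^{-1/2}\big)=\Sigma_1\beta_0+O_P(L^{-1/c}).$$

*Step 3: estimated centering.* We can write
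$$\hat\beta=\Big[\frac{M(\tau)}{n_X\tau^{1-c}}\Big]^{-1}\frac{n}{mL}\sum_{t\in\mathcal T}(t/\tau)^{\hat c-c}\,\frac{\hat A(t)}{\sqrt{nt^{-c}}}\,\frac{\hat B(\varepsilon t)}{t\sqrt{nt^{-c}}}.$$
With $\bar A,\bar B$ in place of $\hat A,\hat B$, the last two ratios have second moments $O(1)$ and $O(\varepsilon^{2-c})$. By (9), this replacement changes them by $O_P(\tau^{-\delta/2}\varepsilon^{1-c}\log n)$, uniformly in $t$. Also, $(t/\tau)^{\hat c-c}=1+O_P(\tau^{-\delta}\log n)$ uniformly. Hence $\hat\beta=\Sigma_1^{-1}W+O_P(\tau^{-\delta/3})$.

All constants depend on $P$ only through $(\mu,\nu)$, since $\mathcal B$ is bounded. The result follows.

#### 2. Lower bound

Translate the variables as in A.4. The threshold defining $\omega(s)$ is below $s$ when $s>0$, so $\omega(s)\le1/P(Y>s)$. With the symmetric bound, $\omega(s)\lesssim1+|s|^c$.

Fix $b\in\mathcal B\setminus\{0\}$, with associated kernel $\Pi_x$. Let $\lambda=(\log n)^{-1/c}$ and $G=\{x:\|x\|\le n\}$. Since $E[\|X\|^c;X\in G]\lesssim\log n$, there is a constant $C_2$ such that $E[\omega(\lambda X'b);X\in G]\le C_2$.

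On $G$, set $\Gamma_x=\Gamma'_x=k_{\lambda x'b}\,\nu$. Off $G$, set $\Gamma_x=\lambda\Pi_x+(1-\lambda)\nu$ and $\Gamma'_x=\nu$. For any $C\ge C_2+1$, Lemma 3 gives laws $Q$ and $Q'$ with marginals $(\mu,\nu)$, where $Q\in\mathcal M$ has slope $\lambda b/C$.

Coupling the shared units gives
$$\mathrm{TV}(Q^{(n)},Q'^{(n)})\le m\,\mathrm{TV}(Q,Q')\lesssim n\mu(G^c)\to0.$$
The density of $Q'-\mu\otimes\nu$ has squared norm at most $(C_2+1)/C^2$. By (2), for a large fixed $C$, eventually $\mathrm{TV}(Q^{(n)},(\mu\otimes\nu)^{(n)})\le1/2$. Since $\mu\otimes\nu$ has slope zero, Le Cam's bound concludes. ∎

### A.7 Theorem 4

#### 1. Upper bound

Constants depend only on $(c,a,C_1,p)$. Let $K_t=mt^{-c}=K\ell^{-c}$, so that $K_t/\ell\to\infty$. Since $n\le n_Xn_Y/m\le n^2$, we have $n^{1/(c+1)}\le t_*\le n$ and $w=o(t)$. From (4) and $c>1+a$,
$$n_Ywt^{-c-1}\le1,\qquad n_Xn_Ywt^{-2c-1}=K_t\ell^{1+a-c}=o(K_t),\qquad n_Xn_Yw^2t^{-2c-2}\le1. \tag{10}$$
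The last inequality uses $K\le t_*^{1-a}$.

By Assumption 7, $|U|\le\ell(1+\|X_1\|)^a$ except on an event of probability at most $2e^{-\ell/C_1}$. So w.h.p. this inequality holds for all sampled units. It implies $|U|\le2\sigma\ell$ whenever $J_\theta(X)>0$ for some $\theta$.

Call a pair $(i,j)$ *true* if both records belong to the same unit, and *false* otherwise.

*Step 1: local probabilities.* Let $\mathcal D_\theta=\{(x,y):J_\theta(x)>0,\ |y-x(\theta)|\le w\}$. On this set, $y$ lies in an interval $I=[t/C,Ct]$ that does not depend on $\theta$. We claim that, for $y\in I$,
$$\mu\{x:(x,y)\in\mathcal D_\theta\}\lesssim wt^{-c-1},\qquad P(|Y-y|\le2w)\lesssim wt^{-c-1}. \tag{11}$$
For the first bound, we integrate $g\lesssim t^{-c-p_1}$ over a slab of width $O(w)$ within a ball of radius $t/2$.

For the second, discard the event of probability $2e^{-\ell/C_1}$ above, which is negligible. We then have $|X(\theta_0)-y|\le2w+\ell(1+\|X_1\|)^a$, which forces $\|X_1\|\gtrsim t$. On the shell $R\le\|X_1\|\le2R$, this event has probability $\lesssim(w+\ell R^a)R^{-c-1}$. Summing over dyadic $R\gtrsim t$ proves (11). In particular, $\nu(I)\lesssim t^{-c}$.

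*Step 2: false pairs.* Suppose that $|f_\theta|\le\mathbb 1_{\mathcal D_\theta}$ and $|\int f_\theta(x,y)\,d\mu(x)|\le e_n$ for all $y$ and $\theta$. We claim that
$$E\max_{\theta\in\Theta_n}\Big|\sum_{\text{false}}f_\theta(X_i,Y_j)\Big|\lesssim n_Xn_Yt^{-c}e_n+\sqrt{K_t\ell}. \tag{12}$$
We use the standard decoupling by a random partition. Assign each unit to one of two groups by a fair coin. Let $T_\theta$ be the sum over pairs with $i$ in the first group and $j$ in the second. The sum over false pairs is four times the expectation of $T_\theta$ over the coins, so it suffices to bound $E\max_\theta|T_\theta|$. The records entering $T_\theta$ form independent Poisson processes with intensities $n_X\mu/2$ and $n_Y\nu/2$.

Let $N_I$ be the number of these $Y_j$ in $I$, and $N_w$ their largest number in a subinterval of $I$ of length $2w$. By (10) and (11), $I$ is covered by polynomially many such intervals, whose Poisson counts have bounded means. Hence $E(N_w)\lesssim\log n$. Also, $E(N_I)\lesssim n_Yt^{-c}$.

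Given the $Y_j$, we have $T_\theta=\sum_iG_\theta(X_i)$ with $G_\theta=\sum_jf_\theta(\cdot,Y_j)$. Its conditional mean is at most $n_XN_Ie_n$ in absolute value. Moreover, $|G_\theta|\le N_w$ and $\int G_\theta^2d\mu\lesssim N_wN_Iwt^{-c-1}$. By Bernstein's inequality, the conditional expectation of $\max_\theta|T_\theta|$ is
$$\lesssim n_XN_Ie_n+\big(n_XN_wN_Iwt^{-c-1}\log n\big)^{1/2}+N_w\log n.$$
Taking expectations and using Cauchy–Schwarz, (10) and $\ell\lesssim K_t$ gives (12).

*Step 3: the first-step estimator.* By (12) with $e_n\lesssim wt^{-c-1}$, false pairs contribute $o_P(K_t)$ to $\Phi$, uniformly on $\Theta_n$.

Let $\theta^*$ be a point of $\Theta_n$ closest to $\theta_0$. W.h.p., every shared unit with $J_{\theta^*}(X)>0$ satisfies $|Y-X(\theta^*)|\le3\sigma\ell$. The sum of $J_{\theta^*}$ over shared units has mean $\gtrsim K_t$ and variance $\lesssim K_t$. Thus $\Phi(\tilde\theta)\ge\Phi(\theta^*)\gtrsim K_t$ w.h.p.

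For any $\theta$, true pairs contribute at most the number of shared units with $J_\theta(X)>0$ and $|X(\theta)-X(\theta_0)|\le5\sigma\ell$. By the slab bound, this Poisson count has mean
$$\lesssim\frac{K_t\,\sigma\ell}{t\|\beta_1-\beta_{01}\|}.$$
By Bernstein's inequality, w.h.p. all these counts are at most twice their means plus $O(\log n)$. Therefore, w.h.p.,
$$t\|\tilde\beta_1-\beta_{01}\|\lesssim\sigma\ell. \tag{13}$$

*Step 4: the second-step estimator.* By (13), w.h.p. $\theta^*$ is feasible in the second step. Moreover, for every feasible $\theta$, all true pairs with $J_\theta>0$ have residuals $O(\sigma\ell^{3/2})$, hence smaller than $w$. Their contribution to $\Psi(\theta)$ is then exactly $Z(\theta)-H(\theta)\Delta(\theta)$, where
$$Z(\theta)=\sum_{\text{shared}}J_\theta\,z\,U,\qquad H(\theta)=\sum_{\text{shared}}J_\theta\,zz',\qquad\Delta(\theta)=\big(\alpha-\alpha_0,\ t(\beta_1-\beta_{01}),\ \beta_2-\beta_{02}\big).$$
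Since $E(U|X)=0$, Bernstein's inequality gives $\max_\theta\|Z(\theta)\|=O_P(\sigma\sqrt{K_t\log n})$. It also gives $\max_\theta\|H(\theta)-EH(\theta)\|=o_P(K_t)$.

To bound $EH(\theta)$ from below, let $q=\beta_1/\|\beta_1\|$. Let $\xi$ be independent of $X_2$, with density proportional to $(1-2\|\xi\|)_+$. The lower bound on $g$ gives, for $v=(v_0,v_1,v_2)$,
$$v'EH(\theta)v\gtrsim K_t\,E\big[(v_0+v_1'q+v_1'\xi+v_2'X_2)^2\big]\gtrsim K_t\|v\|^2.$$

Now consider the false pairs. For fixed $x_2$, the map $x_1\mapsto J_\theta\,z\,g$ is supported in a ball of radius $t/2$ and has Lipschitz constant $\lesssim t^{-c-p_1-1}$. On each line parallel to $\beta_1$, the function $\chi(y-x(\theta))/w$ is bounded by one, is supported on a segment of length $O(w)$, and integrates to zero. Hence
$$\Big\|\int J_\theta(x)z(x)\frac{\chi(y-x(\theta))}{w}\,d\mu(x)\Big\|\lesssim w^2t^{-c-p_1-1}t^{p_1-1}=w^2t^{-c-2}.$$
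By (12) and (10), false pairs contribute $O_P(w\sqrt{K_t\ell})$ to $\Psi$, uniformly on $\Theta_n$.

Finally, $\|\Psi(\hat\theta)\|\le\|\Psi(\theta^*)\|$ and $\|\Delta(\theta^*)\|\le tn^{-3}$. Combining these bounds,
$$\|\Delta(\hat\theta)\|=O_P\big(w\sqrt{\ell/K_t}\big)=O_P\big(t_*^aK^{-1/2}\ell^{\,a+(c+5)/2}\big).$$
Point 1 follows because $a<1$ and $t\ge t_*$.

#### 2. Lower bounds

Let $X_1$ be spherical Student with $c$ degrees of freedom. Let $X_2$ be independent of $X_1$, with independent coordinates uniform on $\{-1,1\}$. Let $U|X\sim\mathcal N(0,(1+\|X_1\|)^{2a})$.

Consider two laws $P$ and $Q$ with zero intercept. Their slopes on $X_1$ are unit vectors. Their slopes on $X_2$ are opposite and of norm at most one. Both laws satisfy Assumption 7 when $C_1$ is large. Let $d=(d_1,d_2)$ be the difference between their slopes and
$$u(x)=\min\big(1,\ (x'd)^2(1+\|x_1\|)^{-2a}\big).$$
By symmetry, the law of $Y$ given $\|X_1\|$ is the same under $P$ and $Q$. Let $Q'$ coincide with $Q$ on $\{\|x_1\|\le t_*\}$ and with $P$ elsewhere. Then $P$, $Q$ and $Q'$ have the same marginals.

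*Step 1: large regressors.* Reveal all the links. The Hellinger affinity between Poisson processes with intensities $mQ$ and $mQ'$ is $\exp[-\frac m2\int(\sqrt{dQ}-\sqrt{dQ'})^2]$. The formula for the affinity between two normal laws then gives
$$\mathrm{TV}(Q^{(n)},Q'^{(n)})^2\lesssim m\,E[u(X);\|X_1\|>t_*].$$

*Step 2: small regressors.* The Lebesgue density of $Y$ is $\gtrsim(1+|y|)^{-c-1}$. Indeed, it is positive and continuous. For large $|y|$, the event
$$\{\|X_1-y\beta_{01}\|\le|y|/2,\ |X'\beta_0-y|\le|y|^a\}$$
has probability $\gtrsim|y|^{a-c-1}$, and on this event the conditional density of $Y$ at $y$ is $\gtrsim|y|^{-a}$.

Let $f_P(\cdot|x)$ and $f_Q(\cdot|x)$ be the two conditional normal densities. Their means are $O(1+\|x_1\|)$. Use the mean value theorem when the means are within one standard deviation of each other, and bound each density separately otherwise. This gives
$$\int\big(f_Q(y|x)-f_P(y|x)\big)^2(1+|y|)^{c+1}dy\lesssim u(x)(1+\|x_1\|)^{c+1-a}.$$
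By (2) and Assumption 4,
$$\mathrm{TV}(P^{(n)},Q'^{(n)})^2\lesssim\frac{m^2}{n_Xn_Y}E\big[u(X)(1+\|X_1\|)^{c+1-a};\|X_1\|\le t_*\big].$$

*Step 3: conclusion.* Let $\bar u(R)$ be the supremum of $u$ over the support of $X$ when $\|x_1\|=R$. The density of $\|X_1\|$ is $\lesssim(1+R)^{-c-1}$. Using (4),
$$\mathrm{TV}(P^{(n)},Q^{(n)})^2\lesssim Kt_*^{a-1}\int_0^{t_*}\frac{\bar u(R)}{(1+R)^a}\,dR+Kt_*^c\int_{t_*}^\infty\frac{\bar u(R)}{R^{c+1}}\,dR.$$
Up to a constant, the right-hand side is at most:

- $K$, for all $d$, since $\bar u\le1$;
- $Kt_*^{2-2a}\|d_1\|^2$ if $d_2=0$, since then $\bar u(R)\le\|d_1\|^2(1+R)^{2-2a}$;
- $Kt_*^{-2a}\|d_2\|^2$ if $d_1=0$ and $a<1/3$, since then $\bar u(R)\lesssim\|d_2\|^2(1+R)^{-2a}$;
- $\|d_2\|^2$ if $d_1=0$ and $a>1/3$, by the same bound on $\bar u$ and $K\le t_*^{1-a}$.

If $K\to0$, the first bound shows that two fixed laws with opposite slopes on $X_1$ are asymptotically indistinguishable. This rules out consistency. For the lower rates, choose $\|d_1\|$ or $\|d_2\|$ equal to a small multiple of the minimum of one and the stated rate. The choice of $d_1$ is possible when $p_1\ge2$. The total variation distance is then at most $1/2$, and Le Cam's bound concludes. ∎
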